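# Learnability of the Score Error in Rényi Guarantees for Diffusion Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi-divergence guarantees for denoising diffusion probabilistic models (DDPMs) assume that the squared score error, accumulated along a trajectory, has a small cumulant generating function (CGF) at some parameter $\lambda$. We ask whether a score fitted to finitely many samples can satisfy this assumption, and show that the answer changes at $\lambda=1/4$. For Gaussian mixtures with centers in a ball of radius $R$, in fixed dimension, the required sample size is polynomial in $R$ when $\lambda\le1/4$ and is $e^{\Theta(R^2)}$ when $\lambda>1/4$. As a consequence, the existing Girsanov bound can be met with polynomially many samples exactly up to Rényi order $9/8$. For $\sigma$-sub-Gaussian targets with $L$-Lipschitz scores, the threshold is $\frac14+\pi^2/\log^2\kappa+O(\log^{-3}\kappa)$, where $\kappa=L\sigma^2$. Beyond it the minimax error is infinite at every sample size. The target itself is nevertheless learnable at all Rényi orders $\alpha\in[1,\infty]$, with minimax rate $\alpha n^{-4/(d+4)}\wedge n^{-2/(d+4)}$ up to logarithms. We also determine exactly which pairs of orders can be learned in the two directions at once.

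**Index Terms:** Rényi divergence, diffusion models, score estimation, minimax risk, Hardy's inequality.

## I. Introduction

A DDPM [2], [3] generates samples by reversing a noising process with an estimated score. Its theory in total variation (TV) and Kullback–Leibler (KL) divergence has two parts. Sampling results show that a small mean-square score error gives an accurate output [4]–[6]. Statistical results show that such an error can be achieved from data [8]–[11].

Liu, Mazuelas, Yu, Liao, Wang and Shen [1] recently supplied the first part for Rényi divergence, which is far more sensitive to rare events. They assume a sub-Gaussian target and Lipschitz scores, and they replace the mean of the accumulated squared score error by its CGF. This paper supplies the second part. **Can the CGF score error be made small from data?**

The assumptions of [1] allow any tail between $e^{-L\|x\|^2/2}$ and $e^{-\|x\|^2/2\sigma^2}$, and a finite sample does not reveal which one is present. An estimator must therefore use a single vector field that is acceptable for all these tails. We determine how large the CGF parameter can be before this becomes impossible. Our contributions are the following.

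- We prove a converse to the Girsanov bound of [1]: for $\lambda\le1/4$, a Rényi divergence controls the CGF score error, with no dependence on dimension or smoothness.
- For bounded Gaussian mixtures, we show that the sample complexity jumps from polynomial to exponential exactly at $\lambda=1/4$.
- For the class studied in [1], we locate the threshold to second order in $1/\log\kappa$. If $\kappa\ge2$, the score term in the main theorem of [1] cannot be kept finite by any estimator, at any order $\alpha>1$.
- We find the minimax rate in Rényi divergence of every order, and the exact range of orders for which two-sided guarantees are possible.

Section II discusses earlier work and Section III formulates the problem. Section IV states the results, Section V discusses their scope, and Section VI concludes. All proofs are in the appendices.

### Notations

We identify measures with their densities. The centered Gaussian with covariance $aI$ is $\xi_a$. The Rényi divergence is $\mathcal R_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$, extended as usual to $\alpha=1,\infty$. It is nondecreasing in $\alpha$ and satisfies data processing [22]. We write $p^*=p/(p-1)$ and $a\wedge b=\min(a,b)$. Constants $c,C>0$ may depend on the dimension and the other fixed parameters, but not on $n$ or the target. A constant $C_d$ depends only on $d$.

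## II. Related Work

*a) Exponential control of the score error.* Yang and Wibisono [7] introduced a moment-generating-function condition on the score error for inexact Langevin and diffusion samplers. They verified it for kernel smoothing at the population level. The pathwise condition studied here is from [1]. Neither work determines whether its condition can be achieved from a finite sample.

*b) Score estimation in mean square.* The closest statistical result is that of Wibisono, Wu and Yang [9], who obtained the minimax $L^2$ rate for a Lipschitz score of a sub-Gaussian density. Minimax rates for diffusion models in TV or Wasserstein distance appear in [8], [10], [11]. Recent work treats heavy tails [12] and Gaussian mixtures [13], and separates learning a distribution from learning its score [14]. These results concern mean-square score losses, which correspond to $\lambda\downarrow0$ below. The exponents $4/(d+4)$ and $2/(d+4)$ are classical for twice-differentiable densities [19]. What Theorem 7 adds is the dependence on the Rényi order.

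*c) Sources of the techniques.* Combining exponential martingales with Hölder's inequality is standard [15], and is used in the opposite direction in [1]. Lemma 9 is a version of Hamilton's Hessian and gradient estimates [16]. The constant $1/4$ is that of Hardy's inequality, and the same factor appears in $H^\infty$ bounds for least-squares filters [17]. Normalizing an upper envelope of densities goes back to Shtarkov [18]. The reductions to testing are those of Le Cam and Fano [19].

## III. Problem Formulation

### A. The CGF Score Error

We use effective time, so that the forward process is
$$dX_t=-X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim\mu .$$
Let $\mu_t$ be the law of $X_t$, and let $s^\mu_t=\nabla\log\mu_t$.

**Definition 1 (CGF Score Error).** For a Borel vector field $S$ and $\lambda>0$, set
$$A(S,\mu)=\int_0^\infty\|S_t(X_t)-s^\mu_t(X_t)\|^2dt,\qquad \Lambda_\lambda(S,\mu)=\frac1\lambda\log\mathbb E\,e^{\lambda A(S,\mu)} .$$
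The expectation is over a fresh trajectory, with $S$ fixed. We write $\Lambda^{\mathsf m}_\lambda$ when $dt$ is replaced by a $\sigma$-finite measure $\mathsf m$ on $(0,\infty)$.

By Jensen's inequality, $\Lambda_\lambda$ is nondecreasing in $\lambda$ and is at least $\mathbb EA$. It enters [1] in two ways.

1. For the continuous reverse process with exact initialization, [1, Theorem 3] bounds the divergence of the target from the output by $((\alpha-1)\beta+1)\Lambda_\lambda$, with the integral restricted to the sampling horizon. Here $\lambda=(\alpha-1)\beta^*((\alpha-1)\beta+1)$, and $\beta>1$ is free. The smallest such $\lambda$ is
$$\lambda_\alpha=(\alpha-1)\big(\sqrt\alpha+\sqrt{\alpha-1}\big)^2.\tag{1}$$
2. For the discretized DDPM, the score term $\mathcal E^S$ of [1, Theorem 8] equals $\frac{\lambda}{\alpha-1}\Lambda_\lambda^{\mathsf m}$ with $\lambda=8(2\alpha-1)(4\alpha-1)>24$. The measure $\mathsf m$ gives each grid time a mass equal to its step length.

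### B. Target Classes and Minimax Risk

**Definition 2 (Target Classes).** Let $L\ge1$ and $\kappa=L\sigma^2>1$.

- $\mathcal Q(\sigma,L)$ consists of the positive $C^1$ densities on $\mathbb R^d$ such that $\log\mu+L\|x\|^2/2$ is convex and $\int e^{\langle\theta,x\rangle}d\mu\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$.
- $\mathcal P(\sigma,L)$ consists of those $\mu\in\mathcal Q(\sigma,L)$ for which $s_t^\mu$ is $L$-Lipschitz for all $t\ge0$.
- $\mathcal G_R$ consists of the mixtures $\pi*\xi_1$ with $\pi$ centered and supported in the ball of radius $R$.

Thus $\mathcal P$ is the class of centered targets that satisfy the assumptions of [1] on every horizon. Hoeffding's lemma gives $\mathcal G_R\subset\mathcal Q(\sqrt{1+R^2},1)$. These mixtures also satisfy the assumptions of [1], with Lipschitz constant $\max(1,R^2)$.

An estimator is any possibly randomized function of $n$ independent samples from $\mu$. For a given loss, $\mathfrak M_n[\text{loss}]$ is the infimum of the numbers $r$ for which some estimator has loss at most $r$ with probability at least $3/4$, for every $\mu\in\mathcal P(\sigma,L)$. It is $\infty$ if no such $r$ exists.

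## IV. Main Results

### A. A Converse to the Girsanov Bound

We begin with an inequality that needs none of the class assumptions.

**Theorem 3.** Let $\mu,\nu$ be probability measures on $\mathbb R^d$, where $\mu$ has a finite second moment. For $0<\lambda\le1/4$,
$$\Lambda_\lambda(s^\nu,\mu)\le\frac{\mathcal R_\alpha(\mu\|\nu)}{1-\sqrt\lambda},\qquad \alpha=1+\frac{\lambda}{1-2\sqrt\lambda}.$$
In particular, $\Lambda_{1/4}(s^\nu,\mu)\le2\mathcal R_\infty(\mu\|\nu)$.

*Remark 1.* The limiting form at $\lambda=0$ is $\mathbb EA\le\mathrm{KL}(\mu\|\nu)$, where de Bruijn's identity gives equality [24].

### B. The Threshold for Learning the Score

On $\mathcal G_R$ the CGF error can always be kept finite, so the issue is how many samples make it small. Let $n_\lambda(R)$ be the least $n$ for which some estimator has $\Lambda_\lambda\le1$ with probability at least $3/4$, for every $\mu\in\mathcal G_R$.

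**Theorem 4 (Bounded Gaussian Mixtures).** Fix $d$ and $\lambda$, and let $R\to\infty$.

1. If $\lambda\le1/4$, then $n_\lambda(R)=O(R^d\log^{1+d/2}R)$.
2. If $\lambda>1/4$, then $n_\lambda(R)=e^{\Theta(R^2)}$.

The lower bound persists on any finite horizon longer than a constant depending on $\lambda$.

*Remark 2 (The Order $9/8$).* In (1), $\lambda_{9/8}=1/4$. Hence, on $\mathcal G_R$, the Girsanov bound of [1] can be made small with polynomially many samples if and only if $\alpha\le9/8$. This is already so in dimension one.

Next we fix $\sigma$ and $L$, and write $\ell=\log\kappa$.

**Theorem 5 (Sub-Gaussian Targets with Lipschitz Scores).** Let
$$\lambda_-=\frac14+\frac{\pi^2}{\big(\ell+(\ell\wedge2)\big)^2},$$
and let $\lambda_+$ be the explicit number in (12). It satisfies $\lambda_+\le1+\pi^2/\ell^2$, and as $\kappa\to\infty$,
$$\lambda_\pm=\frac14+\frac{\pi^2}{\log^2\kappa}+O\Big(\frac1{\log^3\kappa}\Big).$$

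1. If $\lambda<1/4$, then $c\,n^{-4/(d+4)}\le\mathfrak M_n[\Lambda_\lambda]\le Cn^{-4/(d+4)}\log^2n$ for large $n$.
2. If $\lambda<\lambda_-$, then $\mathfrak M_n[\Lambda_\lambda]\le n^{-c}$ for large $n$.
3. If $\lambda>\lambda_+$, then $\mathfrak M_n[\Lambda_\lambda]=\infty$ for every $n$.

The thresholds do not depend on $d$, and $\lambda_+\le4\lambda_-$ for every $\kappa$. The lower bound also applies to the discretized error.

**Corollary 6 (The Score Term of [1]).** Let $\kappa\ge2$. There are $T_0,\Delta_0>0$, depending only on $\sigma$ and $L$, and there are log-concave targets $\mu^\star\in\mathcal P$ arbitrarily close in TV to $\xi_{1/L}\in\mathcal P$, with the following property. Take any $\alpha>1$, any grid with horizon at least $T_0$ and steps at most $\Delta_0$, and any $S$. Then $\mathcal E^S=\infty$ for at least one of the targets $\xi_{1/L}$ and $\mu^\star$.

*Remark 3.* This does not contradict the bound in [1], but it shows that training cannot guarantee its hypothesis. For $\sigma=1$ and $L=2$, both targets also satisfy $\mathcal R_\infty(\cdot\|\xi_1)\le\frac d2\log2$, so the mixing term is harmless.

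### C. Learning the Target in Rényi Divergence

The obstruction above concerns the CGF condition. Rényi accuracy itself can be learned.

**Theorem 7.** For large $n$, uniformly in $\alpha\in[1,\infty]$,
$$c\Big(\alpha n^{-\frac4{d+4}}\wedge n^{-\frac2{d+4}}\Big)\le\mathfrak M_n\big[\mathcal R_\alpha(\mu\|\widehat\mu)\big]\le C\Big(\alpha n^{-\frac4{d+4}}\wedge n^{-\frac2{d+4}}\Big)\log^2n .$$
One estimator attains the upper bound for all $\alpha$ simultaneously, with probability at least $1-1/n$.

*Remark 4 (Realization by a Diffusion).* Run the continuous reverse process with score $s^{\widehat\mu}$ from $\xi_1$ over a horizon $T$, and call its output $\widetilde\mu$. For finite $\alpha\ge2$, the weak triangle inequality (see [1]) and data processing give
$$\mathcal R_\alpha(\mu\|\widetilde\mu)\le\tfrac32\mathcal R_{2\alpha}(\mu\|\widehat\mu)+\mathcal R_{2\alpha-1}(\widehat\mu_T\|\xi_1).$$
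Our estimator is dominated by a multiple of $\xi_{\sigma^2}$. The last term is therefore eventually finite, and then decays exponentially [23]. So a learned diffusion attains the minimax Rényi rate even at orders where its CGF error is uncontrolled.

### D. Technique Overview

For the upper bounds, we normalize an upper confidence envelope of the density and apply Theorem 3. To go beyond $1/4$, we use that the log-ratio between the target and its Gaussian envelope controls its own gradient. The exponential martingale argument then reduces to the Riccati equation $\vartheta'=\vartheta^2-\vartheta+\lambda$, whose solution must survive for time $\log\kappa$.

For the lower bounds, we take two nearly indistinguishable targets, one with narrow tails and one with wide tails. We shift their forward trajectories along two different profiles. After averaging over the size of the shift, both families of trajectories visit the same points, where $S$ must approximate two different scores. In logarithmic coordinates the narrow trajectory has entropy cost proportional to $\int(y'+y/2)^2$. Its score error is nearly proportional to $\int y^2$, because the wide trajectory cheaply forces $S$ toward the other score. On an interval of length $\ell$, the best ratio is $\frac14+\pi^2/\ell^2+O(\ell^{-3})$. This is Hardy's inequality with its finite-interval correction.

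### E. Extension to Two-Sided Guarantees

A small $\mathcal R_\alpha(\mu\|\widehat\mu)$ prevents the model from missing rare events. A small $\mathcal R_\beta(\widehat\mu\|\mu)$ prevents it from exaggerating them. For large $\lambda$ the CGF condition implies both [1, Theorem 3]. The two requirements are compatible only in the following range.

**Theorem 8.** Let $\alpha,\beta\in(1,\infty)$, and consider the loss $\mathcal R_\alpha(\mu\|\widehat\mu)+\mathcal R_\beta(\widehat\mu\|\mu)$. If
$$\frac{\alpha}{\alpha-1}\cdot\frac{\beta}{\beta-1}>\kappa,$$
then its minimax risk is at most $n^{-c}$ for large $n$. Otherwise its minimax risk is infinite for every $n$.

For $\alpha=\beta$, the critical order is $\sqrt\kappa/(\sqrt\kappa-1)$.

## V. Discussion

*a) Score estimation error.* Liu et al. ask whether their CGF condition can be refined. Theorems 7 and 8 restrict the possible answers. At high orders, a condition that can be achieved from data must be one-sided, in the sense that it tolerates an output with heavier tails than the target.

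*b) Target distribution.* The hard pair in Theorems 5 and 8 consists of a Gaussian and a log-concave bounded perturbation of a Gaussian. Assuming log-concavity or a finite log-Sobolev constant therefore does not help. Taking the mean to be known only strengthens the lower bounds.

*c) What remains open.* For fixed $\kappa$, we do not determine the risk for $\lambda\in[\lambda_-,\lambda_+]$, nor the optimal exponent for $\lambda\in[1/4,\lambda_-)$. Our positive results concern the time-integrated error in fixed dimension, and make no claim of computational efficiency.

## VI. Conclusion

We determined when the CGF score error behind Rényi guarantees for DDPMs can be learned. Below the parameter $1/4$ it has the same minimax rate as the mean-square error, up to logarithms. Above $1/4$ it requires exponentially many samples for bounded mixtures, and it cannot be kept finite on sub-Gaussian classes with large enough $L\sigma^2$. One-sided Rényi accuracy remains learnable at every order.

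## Appendix A: Proof of Theorem 3

Fix $0<\delta<T$. For $r\in[0,T-\delta]$, the reversed process $Y_r=X_{T-r}$ solves $dY=(Y+2s^\mu_{T-r}(Y))dr+\sqrt2\,dB$ [21]. By the Fokker–Planck equation, the smooth positive function $f_t=\nu_t/\mu_t$ satisfies
$$\partial_tf=\Delta f+\langle x+2s^\mu_t,\nabla f\rangle .$$
Put $e_r=(s^\nu_{T-r}-s^\mu_{T-r})(Y_r)$. Itô's formula gives
$$d\log f_{T-r}(Y_r)=\sqrt2\langle e_r,dB_r\rangle-\|e_r\|^2dr.\tag{2}$$

Let $\theta=\sqrt\lambda$. Then $f_{T-r}(Y_r)^\theta\exp\big(\theta(1-\theta)\int_0^r\|e\|^2\big)$ is a positive local martingale. With $A'=\int_0^{T-\delta}\|e\|^2$, it follows that
$$\mathbb E\big[f_\delta(X_\delta)^\theta e^{\theta(1-\theta)A'}\big]\le\mathbb Ef_T(X_T)^\theta\le1.\tag{3}$$

For $\lambda<1/4$, put $p=(1-\theta)/\theta>1$, so that $p\lambda=\theta(1-\theta)$ and $\theta/(p-1)=\alpha-1$. Hölder's inequality and (3) give
$$\mathbb Ee^{\lambda A'}\le\big(\mathbb Ef_\delta(X_\delta)^{1-\alpha}\big)^{1/p^*}=\exp\Big(\frac{\lambda}{1-\theta}\mathcal R_\alpha(\mu_\delta\|\nu_\delta)\Big).$$
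For $\lambda=1/4$, the same bound follows from (3) and $f_\delta\ge e^{-\mathcal R_\infty(\mu_\delta\|\nu_\delta)}$. Apply data processing, and let $\delta\downarrow0$ and $T\uparrow\infty$. ∎

## Appendix B: The Gaussian Envelope

From now on, $v=1/L$ and $w=\sigma^2$. The forward process sends $\xi_a$ to $\xi_{a_t}$, where $a_t=e^{-2t}a+1-e^{-2t}$. Set
$$g_t=\frac1{v_t}-\frac1{w_t}=\frac{e^{-2t}(w-v)}{v_tw_t},\qquad u_t=\log\frac{w_t}{v_t}.$$
Since $\partial_t\log a_t=2/a_t-2$, we have
$$\dot u_t=-2g_t,\qquad u_0=\ell,\qquad u_\infty=0,\qquad \partial_t\log g_t=2-\frac2{v_t}-\frac2{w_t}.\tag{4}$$

**Lemma 9.** For $\mu\in\mathcal Q(\sigma,L)$, let $H_t=\log(\kappa^{d/2}\xi_{w_t}/\mu_t)$. Then $g_t\|x\|^2/2-H_t$ is convex, and
$$0\le H_t(x)\le C+\tfrac12g_t\|x\|^2,\qquad\|\nabla H_t\|^2\le2g_tH_t .$$
Every log-concave member of $\mathcal Q$ belongs to $\mathcal P$.

*Proof.* Convexity gives $\mu(y)\ge\mu(x)\exp(\langle s_0^\mu(x),y-x\rangle-L\|y-x\|^2/2)$. Integrating against $e^{\langle\theta,y\rangle}$ yields
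$$e^{w\|\theta\|^2/2}\ge(2\pi v)^{d/2}\mu(x)e^{\langle\theta,x\rangle}.$$
The choice $\theta=x/w$ gives $\mu\le\kappa^{d/2}\xi_w$. The forward process preserves this inequality, so $H_t\ge0$.

By Bayes' formula for a Gaussian initial law, there are numbers $b,b'$, depending only on $a$ and $t$, such that
$$\frac{\mu_t}{\xi_{a_t}}(x)=\mathbb E\,\frac{\mu}{\xi_a}(bx+b'Z),\qquad Z\sim\xi_1.\tag{5}$$
For $a=v$, the right side is a mixture of log-convex functions, so it is log-convex. This is the convexity claim. Consequently,
$$0\le H_t(x+y)\le H_t(x)+\langle\nabla H_t(x),y\rangle+\tfrac12g_t\|y\|^2.\tag{6}$$
Taking $y=-\nabla H_t(x)/g_t$ proves the gradient bound. Substituting it back gives
$$H_0(x+y)\le2H_0(x)+g_0\|y\|^2.\tag{7}$$
In particular, $\nabla H_0$ grows at most linearly.

Apply (6) at $t=0$ with base point $X\sim\mu$ and increment $x-X$, and take expectations. We have $\mathbb EX=0$, $\mathbb E\nabla H_0(X)=0$, $\mathbb E\|X\|^2\le dw$ and $\mathbb EH_0(X)\le\frac d2\log\kappa$. With the gradient bound and Cauchy–Schwarz, this gives $H_0\le C+g_0\|x\|^2/2$, that is, $\mu\ge c\,\xi_v$. This inequality is also preserved, which gives the upper bound on $H_t$.

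If $\mu$ is log-concave, so is $\mu_t$. Then $0\preceq-\nabla^2\log\mu_t\preceq I/v_t\preceq LI$. ∎

Let $S^\circ_t(x)=-x/w_t$ be the score of the envelope. Then $S^\circ-s^\mu=\nabla H$, and Lemma 9 gives
$$\|S_t^\circ(x)-s_t^\mu(x)\|\le Ce^{-t}(1+\|x\|).\tag{8}$$

**Lemma 10.** If $\lambda<\lambda_-$, then $\sup_{\mu\in\mathcal Q}\Lambda_\lambda(S^\circ,\mu)<\infty$.

*Proof.* We may assume $\lambda=\frac14+\omega^2$ with $\omega>0$. Let $q(\theta)=\theta^2-\theta+\lambda>0$. The solution of $\vartheta'=q(\vartheta)$, $\vartheta(0)=0$, explodes at time
$$\int_0^\infty\frac{d\theta}{q(\theta)}=\frac{\pi-\arctan2\omega}{\omega}\ge\max\Big(\frac\pi\omega-2,\frac\pi{2\omega}\Big)>\ell .$$
Put $\theta_t=\vartheta(\ell-u_t)$, so that $\dot\theta_t=2g_tq(\theta_t)$. Apply (2) with $\nu=\xi_w$. The process
$$M_r=\exp\Big(\theta_{T-r}H_{T-r}(Y_r)+\lambda\int_0^r\|e\|^2\Big)$$
has drift $M\,q(\theta)\big(\|\nabla H\|^2-2gH\big)\le0$. Since $\theta H\ge0$,
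$$\mathbb E\exp\Big(\lambda\int_\delta^T\|\nabla H_t(X_t)\|^2dt\Big)\le\mathbb E\exp\Big(\vartheta(\ell)\big(C+\tfrac12g_T\|X_T\|^2\big)\Big).$$
As $T\to\infty$, the right side tends to $e^{C\vartheta(\ell)}$, because $g_T\to0$ and $\mu_T\le\kappa^{d/2}\xi_{w_T}$. Finally let $\delta\downarrow0$. ∎

## Appendix C: Proof of Theorem 7

### A. Upper Bound

For $n\ge3$, set
$$\epsilon_n=\Big(\frac{\kappa^{d/2}\log^{1+d/2}(\kappa n)}n\Big)^{2/(d+4)},\qquad h=\sqrt{\epsilon_n/L}.$$
Let $\bar p(x)$ and $\widehat p(x)$ be the true and empirical masses of the cube $x+[-h/2,h/2]^d$, divided by $h^d$.

We use the Vapnik–Chervonenkis relative deviation bound [20, Theorem 5.1]. For axis-parallel boxes it states that, with probability at least $1-1/n$, the true and empirical masses $P,P_n$ of every box satisfy $|P-P_n|\le\sqrt{C_d\max(P,P_n)\log n/n}$. On this event,
$$\sup_x\big|\sqrt{\widehat p(x)}-\sqrt{\bar p(x)}\big|\le\zeta,\qquad\zeta^2=\frac{C_d\log n}{nh^d}.$$
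Define
$$U=\Big(e^{d\epsilon_n}\big(\sqrt{\widehat p}+\zeta\big)^2\Big)\wedge\big(\kappa^{d/2}\xi_w\big),\qquad N=\int U,\qquad\widehat\mu=U/N .$$

Let $\mu\in\mathcal Q$. Convexity and Jensen's inequality give $\bar p\ge e^{-d\epsilon_n}\mu$. With Lemma 9, this shows that $U\ge\mu$.

Let $D$ be the centered ball with squared radius $4w\log((2\kappa)^{d/2}n)$. A Chernoff bound gives $\int_{D^c}U\le1/n$, and the choice of $\epsilon_n$ gives $\zeta^2\operatorname{vol}(D)\le C_d\epsilon_n^2$. Since $\int\widehat p=1$, we get $N\le e^{d\epsilon_n}(1+C_d\epsilon_n)^2+1/n$. Therefore
$$\mathcal R_\infty(\mu\|\widehat\mu)\le\log N\le C_d\epsilon_n\qquad(\mu\in\mathcal Q).\tag{9}$$

Now let $\mu\in\mathcal P$. The Lipschitz bound on the score and Hoeffding's lemma give $\bar p\le\mu\exp(d\epsilon_n+h^2\|s_0^\mu\|^2)$. By (8), for large $n$,
$$0\le\sqrt U-\sqrt\mu\le C\epsilon_n(1+\|x\|^2)\sqrt\mu+C\zeta\qquad\text{on }D.\tag{10}$$
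Hence $\|\sqrt U-\sqrt\mu\|_2\le C\epsilon_n$, and by (9) the same holds with $\widehat\mu$ in place of $U$. The ratio $f=\mu/\widehat\mu$ is at most $N$, so
$$\int(f-1)^2\widehat\mu=\int(1+\sqrt f)^2(\sqrt\mu-\sqrt{\widehat\mu})^2\le C\epsilon_n^2 .$$
For $2\le\alpha\le1/\epsilon_n$, Taylor's formula gives
$$f^\alpha\le1+\alpha(f-1)+\tfrac12\alpha(\alpha-1)N^{\alpha-2}(f-1)^2,$$
and $N^{\alpha-2}\le C$. Thus $\mathcal R_\alpha(\mu\|\widehat\mu)\le C\alpha\epsilon_n^2$. Monotonicity in $\alpha$ and (9) cover the remaining orders.

### B. Lower Bound

We first show that, with $\tau=\mathrm{TV}(P,Q)$,
$$\mathcal R_\alpha(P\|Q)\ge\tfrac18(\alpha\tau^2\wedge\tau).$$
We may assume $P\ll Q$. Apply Jensen's inequality to the convex function $x\mapsto(1+x)^\alpha-1-\alpha x$ at $x=(dP/dQ-1)_+$. This gives
$$\int P^\alpha Q^{1-\alpha}\ge(1+\tau)^\alpha-\alpha\tau\ge1+\tfrac14\alpha(\alpha-1)\tau^2 .$$
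The claim follows for $1<\alpha\le1/\tau$. Pinsker's inequality and monotonicity give the other orders.

It remains to prove a lower bound in TV. Fix $a\in(v,w)$. Let $\psi\ne0$ be smooth and even, with integral zero and support in $(-\frac12,\frac12)^d$. Divide $[0,1]^d$ into $k^d$ equal cubes with centers $x_j$, where $k=\lceil n^{1/(d+4)}\rceil$. For $b\in\{0,1\}^{k^d}$, put
$$\mu^b=\xi_a+\eta k^{-2}\sum_jb_j\psi(k(x-x_j)).$$
The perturbation has mass zero, mean zero and $C^2$ norm $O(\eta)$. For a small constant $\eta$, these densities are within a factor of two of each other, and $I/w\preceq-\nabla^2\log\mu^b\preceq LI$. By the Brascamp–Lieb inequality, all their exponential tilts have covariance at most $wI$, so they are $\sigma$-sub-Gaussian. They lie in $\mathcal P$ by Lemma 9.

The Varshamov–Gilbert lemma selects $e^{ck^d}$ of them with pairwise TV distances at least $c\eta k^{-2}$. Their pairwise KL divergences are at most $C\eta^2k^{-4}\le C\eta^2k^d/n$. For small $\eta$ and large $n$, Fano's inequality shows that every test errs with probability at least $1/2$ on some member [19]. Hence every estimator has TV error at least $cn^{-2/(d+4)}$ with probability at least $1/2$ on some member. ∎

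## Appendix D: A Two-Point Bound for the CGF Error

Call a function $\phi:[0,\infty)\to[0,\infty)$ a *profile* if it is Lipschitz and has bounded support. Set
$$I_a(\phi)=\frac{\phi(0)^2}{2a}+\frac14\int_0^\infty(\dot\phi+\phi)^2dt .$$

**Lemma 11.** Suppose that two profiles satisfy, with the convention $0/0=0$,
$$\lambda\int g_t^2\,\frac{\phi_0^2\phi_1^2}{\phi_0^2+\phi_1^2}\,d\mathsf m>I_v(\phi_0)+I_w(\phi_1).\tag{11}$$
Let $\rho_j\to\infty$. Let $p^j\in\mathcal Q(\sigma,L)$ be one-dimensional densities whose functions $H^j$ from Lemma 9 satisfy $\sup_{|x|\le M\rho_j}H^j_0(x)=o(\rho_j^2)$ for every $M$. Let $\mu^j$ be the product of $p^j$ with $d-1$ copies of $\xi_v$. Then
$$\liminf_{j\to\infty}\ \rho_j^{-2}\inf_S\big[\Lambda_\lambda^{\mathsf m}(S,\xi_v)+\Lambda_\lambda^{\mathsf m}(S,\mu^j)\big]>0 .$$

*Proof.* Drop the index $j$. Label the targets $\xi_v$ and $\mu^j$ by $i=0,1$, with scores $s^i$ and errors $\Lambda^i$. Write $I^0=I_v(\phi_0)$ and $I^1=I_w(\phi_1)$. Fix $M>1$.

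*a) The scores differ.* By (5) with $a=w$, Jensen's inequality and (7), we have $H_t(\rho x)=o(\rho^2)$ for fixed $t$ and $x$. The gradient bound then gives $H_t'(\rho x)=o(\rho)$. The difference $s^1_t-s^0_t$ depends only on the first coordinate. When that coordinate is $\rho x$ with $x>0$,
$$\rho^{-1}\|s^1_t-s^0_t\|\to g_tx .$$

*b) Shifted trajectories.* Let $X^\circ$ be the forward process started from $\xi_v$, and let $\mathbf e$ be the first coordinate vector. For $r\in[1,M]$, consider $X^\circ_t+r\rho\phi_i(t)\mathbf e$. By the Cameron–Martin formula, its relative entropy with respect to the forward process of target $i$ is the relative entropy of the initial laws plus $\frac14r^2\rho^2\int(\dot\phi_i+\phi_i)^2$.

This total equals $r^2\rho^2I^i+o(\rho^2)$, uniformly in $r$. Indeed, the remainder is zero for $i=0$. For $i=1$ it is $\mathbb EH_0(r\rho\phi_1(0)+\sqrt vZ)+O(1)$, which (7) controls. The Donsker–Varadhan inequality now gives
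$$\lambda\int\mathbb E\big\|(S_t-s^i_t)(X_t^\circ+r\rho\phi_i(t)\mathbf e)\big\|^2d\mathsf m\le r^2\rho^2I^i+o(\rho^2)+\lambda\Lambda^i .$$

*c) Averaging over scales.* Multiply by $\rho^{-2}r^{-3}$ and integrate over $r\in[1,M]$. Write the first coordinate as $\rho x$. On the left side, $x$ then carries the weight
$$K_i(t,x)=\int_1^Mr^{-3}\rho\,\xi_{v_t}\big(\rho(x-r\phi_i(t))\big)dr .$$
This converges to $\phi_i(t)^2x^{-3}$ whenever $\phi_i(t)<x<M\phi_i(t)$. The remaining coordinates have the same law for both values of $i$.

Add the two inequalities, and use the pointwise bound
$$K_0\|S-s^0\|^2+K_1\|S-s^1\|^2\ge\frac{K_0K_1}{K_0+K_1}\|s^0-s^1\|^2 .$$
The resulting left side does not involve $S$. By part a) and Fatou's lemma,
$$\lambda\int_{\phi_0\phi_1>0} g_t^2\frac{\phi_0^2\phi_1^2}{\phi_0^2+\phi_1^2}\Big(\log M-\Big|\log\frac{\phi_0}{\phi_1}\Big|\Big)_+d\mathsf m\le(I^0+I^1)\log M+\frac\lambda2\liminf_j\frac{\inf_S(\Lambda^0+\Lambda^1)}{\rho^2}.$$
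If the lower limit were zero, dividing by $\log M$ and letting $M\to\infty$ would contradict (11). ∎

**Lemma 12.** Let $J=\ell^3/(2\pi^2)$, and define
$$\lambda_+=\Big(1+\frac{\pi^2}{\ell^2}\Big)\wedge\frac{(\frac14+\frac{\pi^2}{\ell^2})J+1}{(J-26)_+}.\tag{12}$$
If $\lambda>\lambda_+$, then (11) holds for some profiles when $\mathsf m$ is Lebesgue measure.

*Proof.* Let $y,z\ge0$ be Lipschitz on $[0,\ell]$ and vanish near $0$. Put $\phi_0=y(u_t)/\sqrt{g_t}$ and $\phi_1=z(u_t)/\sqrt{g_t}$. Integrating the derivative of $\phi^2/(2a_t)$ shows that
$$I_a(\phi)=\frac14\int_0^\infty\Big(\dot\phi+\phi-\frac{2\phi}{a_t}\Big)^2dt .$$
By (4), the bracket equals $-2\sqrt{g_t}\,(y'+y/2)$ for $(\phi_0,v)$, and $-2\sqrt{g_t}\,(z'-z/2)$ for $(\phi_1,w)$. Since $du=-2g_t\,dt$, condition (11) becomes
$$\lambda\int_0^\ell\frac{y^2z^2}{y^2+z^2}\,du>\int_0^\ell\Big[\big(y'+\tfrac y2\big)^2+\big(z'-\tfrac z2\big)^2\Big]du.\tag{13}$$
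The inequality is strict, so it suffices to verify it for smooth $y,z$ with $y(0)=z(0)=0$. One then translates them slightly to the right.

The choice $y=z=\sin(\pi u/2\ell)$ satisfies (13) when $\lambda>1+\pi^2/\ell^2$.

For the second bound, take $y=\frac\ell\pi\sin(\pi u/\ell)\le u$ and $z=2\sinh(u/2)$. Then $\int y^2=J$ and $z'-z/2=e^{-u/2}$. The right side of (13) is therefore at most $(\frac14+\pi^2/\ell^2)J+1$. The integral on the left is at least
$$\int_0^\ell\Big(y^2-\frac{y^4}{z^2}\Big)du\ge J-\int_0^\infty\frac{u^4\,du}{4\sinh^2(u/2)}=J-\frac{4\pi^4}{15}>J-26 .\qquad∎$$

We use these lemmas through Le Cam's observation. Suppose that two targets have TV distance at most $1/(4n)$, and that no output has loss at most $r$ for both. Then the two success probabilities of any estimator sum to at most $5/4$, so they cannot both reach $3/4$.

## Appendix E: Proofs of Theorems 4 and 5 and Corollary 6

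### A. Proof of Theorem 4

Use the estimator of Appendix C with $L=1$ and $\kappa=1+R^2$. Theorem 3 and (9) give $\Lambda_{1/4}(s^{\widehat\mu},\mu)\le2C_d\epsilon_n$. This proves part 1.

For $\mu\in\mathcal G_R$, Tweedie's formula gives $\|s_t^\mu(x)+x\|\le Re^{-t}$. Project $s_t^{\widehat\mu}(x)$ onto the ball with center $-x$ and radius $Re^{-t}$. This does not increase the error, and it ensures that $A\le2R^2$. Hence, for every $\lambda$,
$$\Lambda_\lambda\le e^{2\lambda R^2}\,\mathbb EA\le2C_de^{2\lambda R^2}\epsilon_n ,$$
so $n_\lambda(R)\le e^{O(R^2)}$.

Now let $\lambda>1/4$. Take $v=1$, and choose a fixed $w=\kappa$ so large that $\lambda_+<\lambda$. Suppose that $n_j=n_\lambda(R_j)$ satisfies $\log n_j=o(R_j^2)$ along some sequence $R_j\to\infty$.

Put $\eta_j=1/(4n_j)$, and let $\pi_j$ be the one-dimensional law $\xi_{\kappa-1}$ conditioned on $[-R_j,R_j]$. Define
$$p^j=\big((1-\eta_j)\delta_0+\eta_j\pi_j\big)*\xi_1 .$$
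Symmetric truncation decreases $\mathbb E\cosh(\theta X)$, so $p^j\in\mathcal Q(\sqrt\kappa,1)$. The product $\mu^j$ of Lemma 11 lies in $\mathcal G_{R_j}$, and its TV distance from $\xi_1\in\mathcal G_{R_j}$ is at most $\eta_j$.

Under the untruncated prior, the center given an observation $x$ is Gaussian with mean $(1-1/\kappa)x$ and variance less than one. If $|x|\le R_j/2$ and $R_j\ge2$, it lies in $[-R_j,R_j]$ with probability at least $1/2$. On that range, $p^j\ge\frac12\eta_j\xi_\kappa$, and hence $H_0^j\le\log(8\sqrt\kappa\,n_j)$.

Choose $\rho_j$ with $1+\log n_j=o(\rho_j^2)$ and $\rho_j=o(R_j)$. By Lemmas 11 and 12, for large $j$ no $S$ has error at most one for both targets. Le Cam's observation contradicts the definition of $n_j$. Thus $\liminf_{R\to\infty}R^{-2}\log n_\lambda(R)>0$. The profiles have bounded support, which gives the claim about finite horizons. ∎

### B. Proof of Theorem 5

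*a) Part 1.* The upper bound follows from Theorems 3 and 7.

For the lower bound, use the family in Appendix C-B. Suppose that one $S$ has $\Lambda_\lambda\le r$, and hence $\mathbb EA\le r$, for two members $\mu,\mu'$. Since $\mu_t\le2\mu'_t$, de Bruijn's identity [24] gives
$$\mathrm{KL}(\mu\|\mu')=\int_0^\infty\!\!\int\|s_t^\mu-s_t^{\mu'}\|^2\,d\mu_t\,dt\le2r+4r .$$
By Pinsker's inequality, $r\ge cn^{-4/(d+4)}$. A smaller error would therefore identify the member, contrary to Fano's bound.

*b) Part 2.* Work on the event where (9) holds. By Theorem 3, $\mathbb EA(s^{\widehat\mu},\mu)\le C\epsilon_n$. Let $\Pi_t$ be the projection onto the centered ball of radius $Be^{-t}$, and set
$$S=S^\circ+\Pi(s^{\widehat\mu}-S^\circ).$$
Then $S-s^\mu=e_1+e_2$, where
$$e_1=\Pi(s^{\widehat\mu}-S^\circ)-\Pi(s^\mu-S^\circ),\qquad e_2=\Pi(s^\mu-S^\circ)-(s^\mu-S^\circ).$$
Let $A_i$ be the integral of $\|e_i\|^2$ along the trajectory. We have $A_1\le2B^2\wedge A(s^{\widehat\mu},\mu)$ and $A_2\le A(S^\circ,\mu)$. By (8), $e_2$ vanishes unless $C(1+\|X_t\|)>B$. The Gaussian envelope then gives $\mathbb EA_2\le Ce^{-cB^2}$.

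Choose $p>1$ with $p^3\lambda<\lambda_-$. Since $A(S,\mu)\le p^*A_1+pA_2$, Hölder's inequality gives
$$\mathbb Ee^{\lambda A(S,\mu)}\le\big(\mathbb Ee^{\lambda(p^*)^2A_1}\big)^{1/p^*}\big(\mathbb Ee^{\lambda p^2A_2}\big)^{1/p}.$$
The first expectation is at most $1+Ce^{CB^2}\epsilon_n$. For the second, use $e^x-1\le(x\wedge1)e^x$, Hölder's inequality and Lemma 10:
$$\mathbb Ee^{\lambda p^2A_2}-1\le(\lambda p^2\,\mathbb EA_2)^{1/p^*}\big(\mathbb Ee^{\lambda p^3A_2}\big)^{1/p}\le Ce^{-cB^2}.$$
Taking $B^2$ to be a small multiple of $\log n$ proves part 2.

*c) Part 3.* For $b>0$, let $V$ be the even function with $V(0)=0$ and
$$V'(x)=\max\{L(x\wedge b),\ x/w\},\qquad x\ge0 .$$
Let $p^\star\propto e^{-V}$, and let $\mu^\star$ be its product with $d-1$ copies of $\xi_v$.

The function $V$ is convex and $V'$ is $L$-Lipschitz. Moreover, $V-x^2/2w$ is nondecreasing in $|x|$ and is constant for $|x|\ge\kappa b$. Thus $|X|$ is stochastically smaller under $p^\star$ than under $\xi_w$, and by symmetry $p^\star$ is $\sigma$-sub-Gaussian. Lemma 9 gives $\mu^\star\in\mathcal P$. Dominated convergence gives $\mathrm{TV}(\mu^\star,\xi_v)\to0$ as $b\to\infty$.

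For each $b$, the function $H_0$ of $p^\star$ is bounded. Lemma 11 therefore applies to the constant sequence $p^j=p^\star$ with $\rho_j=j$. Whenever (11) holds, it gives
$$\Lambda_\lambda^{\mathsf m}(S,\xi_v)+\Lambda_\lambda^{\mathsf m}(S,\mu^\star)=\infty\qquad\text{for every }S.\tag{14}$$
Lemma 12 and Le Cam's observation, with $b$ large, prove part 3. The expansions of $\lambda_\pm$ follow from their formulas. ∎

### C. Proof of Corollary 6

If $\kappa\ge2$, then $\lambda_+\le1+\pi^2/\log^22<22$. Fix profiles that satisfy (11) for $\lambda=24$ and Lebesgue measure. The integrand in (11) is continuous with bounded support. The strict inequality therefore persists for every sufficiently long and fine grid. So (14) holds on such grids at $\lambda=24$, and by monotonicity at every larger $\lambda$. ∎

## Appendix F: Proof of Theorem 8

*a) Impossibility.* Suppose that $\alpha^*\beta^*\le\kappa$. Define $q>1$ by $q^*=\alpha^*\beta^*$, and put $\eta=q/\alpha\in(0,1)$. Then $\beta=(q-\eta)/(1-\eta)$. Suppose that $\nu$ has finite loss for both $\mu^\star$ and $\xi_v$. Hölder's inequality gives
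$$\int(\mu^\star)^q\xi_v^{1-q}\le\Big(\int(\mu^\star)^\alpha\nu^{1-\alpha}\Big)^\eta\Big(\int\nu^\beta\xi_v^{1-\beta}\Big)^{1-\eta}<\infty .$$
For $|x_1|\ge\kappa b$, however, the first-coordinate factor of the left integrand is proportional to $\exp\big(\frac12((q-1)/v-q/w)x_1^2\big)$. The coefficient is nonnegative because $q^*\le\kappa$, so the integral diverges. Hence no such $\nu$ exists, and Le Cam's observation applies.

*b) Achievability.* Suppose that $\alpha^*\beta^*>\kappa$, and choose $a\in(w/\alpha^*,\beta^*v)$. Then both $\xi_w^\alpha\xi_a^{1-\alpha}$ and $\xi_a^\beta\xi_v^{1-\beta}$ have Gaussian decay. Let $D'=\{\|x\|^2\le c_0\log n\}$, and define
$$U'=U\mathbf 1_{D'}+\xi_a\mathbf 1_{(D')^c}.$$
For small $c_0$, inequality (10) and $\mu\ge c\,\xi_v$ give $1\le U/\mu\le1+O(n^{-c})$ on $D'$, with probability at least $1-1/n$. Outside $D'$, use $c\,\xi_v\le\mu\le\kappa^{d/2}\xi_w$. It follows that each of
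$$\int U',\qquad\int\mu^\alpha(U')^{1-\alpha},\qquad\int(U')^\beta\mu^{1-\beta}$$
equals $1+O(n^{-c})$. The estimator $U'/\int U'$ therefore has loss $O(n^{-c})$. ∎
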